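# Learning a Symmetric Networked Dynamical System by Querying Cyclic Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosenkrantz et al. (2022) proved that $O(n^2)$ queries, all fixed in advance, suffice to learn the topology and behavior of an $n$-node synchronous dynamical system with symmetric Boolean local functions. Their proof uses three families of queries. It finds an anchor for each node and treats the anchor, the nodes before it and the nodes after it separately. We give a short proof with one family of queries, one test for an edge and no anchors. Place the nodes on a circle and query every interval. If $v$ has a non-constant function, then another node $u$ has an edge to $v$ exactly when deleting $u$ from the front of some interval changes the response at $v$. We also give a short proof of the companion bound of $O(n+m\log n)$ adaptive queries for a system with $m$ edges.

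## 1. Introduction

In a networked dynamical system, each node repeatedly updates its state by applying a local function to the states in its neighborhood. Threshold models of collective behavior (Granovetter, 1978) are a familiar example. Suppose that an experimenter can set the states of all the nodes and observe one update, but knows neither the network nor the local functions. How many experiments are needed to recover both?

The main theorem of Rosenkrantz et al. (2022, Theorem 4.1) says that one batch of $O(n^2)$ experiments suffices when the local functions are symmetric. The network may be any simple directed graph, and the functions need not be monotone. The purpose of this paper is to give a simpler proof of that theorem.

### 1.1. Contributions

**(1) A simpler proof for the batch mode:** We show that the $n^2-n+2$ cyclic intervals of the node set identify every local function, and every edge entering a node whose function is not constant (Theorem 4.1). Both the construction and the inference are deterministic and take polynomial time. The only auxiliary fact needed is that a count which increases by at most one at each step skips no integer.

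**(2) A short proof for the adaptive mode:** We also reprove the $O(n+m\log n)$ bound of Rosenkrantz et al. (2022, Theorem A.1). Our argument (Theorem 4.2) does not use their division of the nodes into anchors and the runs between them. The batch result does not depend on it.

Both proofs are self-contained. The asymptotic bounds are those of the original paper.

### 1.2. Related Work

Adiga et al. (2018) used active queries to learn local functions on a known network. Rosenkrantz et al. (2022) extended the problem to unknown networks, and theirs is the only earlier proof of the batch theorem that we know of. They also gave a randomized algorithm for threshold functions, which queries the prefixes of random node orders and reports an edge whenever adding one node changes a response. Our query set can be viewed as replacing those random orders by the $n$ rotations of a single order. Qiu et al. (2024) studied learning both topology and behavior from random examples.

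The function computed at one node is an *embedded symmetric concept* in the sense of Blum et al. (1993). For the threshold case, membership query algorithms were given by Hegedüs & Indyk (1997), among others. Detecting a relevant variable from two inputs that differ only in that variable is standard. The closest precedent for our edge test is due to Abasi et al. (2014, Section 4). They find the relevant variables of a halfspace with small non-negative weights by flipping each variable on or near a chain of intervals grown from it. We apply a test of this kind without monotonicity, and we let the intervals wrap around so that both sets being compared belong to one family.

Cyclic intervals are a classical device in extremal set theory (Katona, 1972). The binary search for a new relevant variable in Section 4.2 is a standard step in attribute-efficient learning (e.g., Blum et al., 1995).

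## 2. Preliminaries

### 2.1. Synchronous Dynamical Systems

A **synchronous dynamical system** (SyDS) consists of a directed graph $G(V,E)$ without loops or repeated edges, together with a Boolean **local function** $f_v$ for each $v\in V$. Let $n=|V|$ and $m=|E|$. We write $d(v)$ for the indegree of $v$, and $N[v]$ for the set containing $v$ and its in-neighbors.

Each node has state 0 or 1. We identify a **configuration** with the set of nodes in state 1. Its **successor** is obtained by simultaneously replacing the state of every node $v$ by the value of $f_v$ on the states of $N[v]$.

In a **symmetric-SyDS**, each $f_v$ is given by a table $T_v[0],\dots,T_v[d(v)+1]$, where $T_v[j]$ is the output when exactly $j$ inputs equal 1.

### 2.2. Query Model

The learner knows $V$. A **query** is a configuration $Q\subseteq V$, and the **response** is its successor. Writing $R_v(Q)$ for the state of $v$ in the response, we have

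$$R_v(Q)=T_v\big[\,|Q\cap N[v]|\,\big]. \tag{1}$$

In the **batch** mode, all queries are chosen before any response is seen. In the **adaptive** mode, a query may depend on earlier responses.

### 2.3. Assumptions, Notation and Terminology

We label the nodes $0,1,\dots,n-1$ and add labels modulo $n$.

If $f_v$ is constant, the edges entering $v$ affect no response, so no learner can find them. As in the original theorem, identifying such a function means reporting that it is constant and giving its value.

## 3. Cyclic Intervals and Their Role in Inference

A **chain to** a set $X$ is a sequence $\emptyset=C_0\subset C_1\subset\dots\subset C_\ell=X$ in which each step adds one node. For any set $N$, the count $|C_k\cap N|$ starts at 0 and increases by 0 or 1 at each step. This gives the following.

**Observation 3.1.** Along a chain to $X$, the count $|C_k\cap N|$ takes the values $0,1,\dots,|X\cap N|$ in order, possibly with repetitions. ■

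For $u\in V$ and $0\le k\le n$, the **cyclic interval** of length $k$ starting at $u$ is

$$I(u,k)=\{u,u+1,\dots,u+k-1\}.$$

In particular, $I(u,0)=\emptyset$ and $I(u,n)=V$. There are $n(n-1)+2$ distinct cyclic intervals.

The intervals $I(u+1,k)$, for $0\le k<n$, form a chain to $V\setminus\{u\}$. Adding $u$ to the $k$th of them gives another cyclic interval, $I(u,k+1)$. We will compare the responses to these two intervals.

## 4. Deterministic Learning Algorithms

### 4.1. Learning Symmetric-SyDSs Under the Batch Mode

The algorithm appears in Figure 1. Step 2 finds the edges, and Step 3 reads off the local functions.

> 1. Query all cyclic intervals.
> 2. For each pair $u\ne v$, report the edge $(u,v)$ iff
> $$R_v(I(u+1,k))\ne R_v(I(u,k+1))\quad\text{for some } 0\le k<n.$$
> 3. For each $v$, let $K_v$ consist of $v$ and its reported in-neighbors. Report the table $t_v$ given by
> $$t_v\big[\,|I(0,k)\cap K_v|\,\big]=R_v(I(0,k)),\qquad 0\le k\le n.$$

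*Figure 1.* The batch algorithm.

**Theorem 4.1.** *Let $\mathcal S$ be a symmetric-SyDS on a directed graph with $n$ nodes. Using one batch of $n^2-n+2$ queries and polynomial time, the algorithm in Figure 1 identifies all local functions of $\mathcal S$ and, for each node $v$ whose function is not constant, the set of edges entering $v$.*

**Proof:** Fix $v$, and write $N=N[v]$ and $T=T_v$. If $T$ is constant, the algorithm reports that constant and no edges into $v$. Otherwise, $T[j]\ne T[j+1]$ for some $0\le j<|N|$.

Let $u\ne v$. The two intervals compared in Step 2 differ only in $u$. If $u\notin N$, their responses at $v$ agree by (1), so no edge is reported. If $u\in N$, then $V\setminus\{u\}$ contains $|N|-1\ge j$ members of $N$. By Observation 3.1, some $I(u+1,k)$ with $k<n$ contains exactly $j$ members of $N$, and then $I(u,k+1)$ contains exactly $j+1$. Their responses are $T[j]\ne T[j+1]$, so the edge is reported.

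Thus $K_v=N$. By (1), every entry written in Step 3 is correct. By Observation 3.1, every entry is written, since the intervals $I(0,k)$ form a chain to $V$. Listing the queries and carrying out Steps 2 and 3 take $O(n^3)$ operations. ■

**Example:** Let $n=4$ and $N[0]=\{0,1,3\}$, and let $f_0$ output 1 iff exactly two inputs are 1. The responses $R_0(I(u,k))$ are as follows.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $u=0$ | 0 | 0 | 1 | 1 | 0 |
| $u=1$ | 0 | 0 | 0 | 1 | 0 |
| $u=2$ | 0 | 0 | 0 | 1 | 0 |
| $u=3$ | 0 | 0 | 1 | 0 | 0 |

Step 2 compares row $u$ without its first entry to row $u+1$ without its last entry. These strings agree for $u=2$ and differ for $u=1,3$. So the in-neighbors of node 0 are 1 and 3. □

**Modifications for undirected graphs.** Regard each undirected edge as two opposite directed edges. The same algorithm then finds every edge that has at least one endpoint with a non-constant function. The remaining edges affect no response.

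**Comparison with the original proof.** Rosenkrantz et al. (2022) first locate a change in $T_v$. The anchor of $v$ is the node at which the response at $v$ first changes along the prefixes of a fixed order. Nodes before the anchor are tested by deleting them from that prefix. Nodes after it are tested by exchanging them with the anchor, and the anchor itself is handled separately. The two tests need different query families, opposite decision rules and separate correctness arguments.

The proof above needs only that a change in $T_v$ *exists*, because the intervals following an in-neighbor pass through every possible count. There is therefore no anchor to locate, and the position of $u$ plays no role.

This costs no extra queries, since the original construction lists $n^2+1$. Our inference step may make order $n^3$ bit comparisons, where theirs makes $O(n^2)$. In both cases, the queries and responses already occupy $\Theta(n^3)$ bits.

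### 4.2. Adaptive Inference for Symmetric-SyDSs

For each node $v$, the algorithm in Figure 2 maintains a set $K$ of known members of $N[v]$. It enlarges $K$ whenever a response on a short list $L$ cannot be explained by $K$ alone.

> 1. Query the prefixes $P_k=I(0,k)$, for $0\le k\le n$.
> 2. For each $v$, set $K=\{v\}$, $t[0]=R_v(\emptyset)$ and $L=\{P_0,\dots,P_n\}$, and repeat the following.
>
>    (a) Query $K$ and $V\setminus K$. Set $t[\,|K|\,]=R_v(K)$, and add $V\setminus K$ to $L$.
>
>    (b) If $R_v(X)=t[\,|X\cap K|\,]$ for all $X\in L$, report the table $t$ and the in-neighbors $K\setminus\{v\}$, and move to the next node.
>
>    (c) Otherwise, choose $X\in L$ for which equality fails. Find a member of $N[v]\setminus K$ by binary search between $X\cap K$ and $X$, and add it to $K$.

*Figure 2.* The adaptive algorithm.

**Theorem 4.2.** *For every symmetric-SyDS on a directed graph with $n$ nodes and $m$ edges, the algorithm in Figure 2 identifies all local functions and all edges entering nodes with non-constant functions. It does not need to know $m$, and it uses at most $3n+1+m(\lceil\log_2 n\rceil+2)$ queries.*

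**Proof:** Fix $v$, and write $N=N[v]$ and $T=T_v$. We maintain $K\subseteq N$. As $K$ grows one node at a time, (1) shows that after Step 2(a) we have $t[j]=T[j]$ for $0\le j\le |K|$. Hence $t[\,|X\cap K|\,]=R_v(X\cap K)$.

Step 2(c) therefore starts with sets $Y=X\cap K$ and $Z=X$ whose responses at $v$ are known and differ. Query $Y$ together with $\lfloor|Z\setminus Y|/2\rfloor$ nodes of $Z\setminus Y$, and let this set replace whichever of $Y,Z$ has the same response. After at most $\lceil\log_2 n\rceil$ such queries, $Z\setminus Y$ is a single node of $X\setminus K$. By (1), this node belongs to $N$, so $K\subseteq N$ is preserved.

It follows that Step 2(c) runs at most $d(v)$ times, and Step 2(a) at most $d(v)+1$ times. Summing over $v$ and adding the $n+1$ prefixes gives the query bound.

Suppose the loop stops with $a=|K|$ smaller than $b=|N|$. We show that $T$ is constant. The stopping condition says that

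$$T\big[\,|X\cap N|\,\big]=T\big[\,|X\cap K|\,\big]\qquad\text{for all }X\in L. \tag{2}$$

Let $X$ run through the prefixes. By Observation 3.1, the left side changes value as many times as $T[0],\dots,T[b]$ does, and the right side as many times as $T[0],\dots,T[a]$ does. These numbers are equal, so $T[a]=\dots=T[b]$.

Next, let $0\le j<a$. The list $L$ contains $V\setminus K'$, where $K'\subseteq K$ was the value of $K$ when its size was $a-j$. For this set, (2) reads $T[j+b-a]=T[j]$. Thus every entry before position $a$ equals a later entry, and downward induction shows that $T$ is constant.

So if $T$ is not constant, the loop stops with $K=N$ and $t=T$. If $T$ is constant, it stops on its first pass and reports that constant. ■

## 5. Summary and Future Work

Querying the cyclic intervals reduces batch learning of a symmetric-SyDS to one edge test. Its correctness follows from the fact that a non-constant table has two unequal consecutive entries.

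Our argument does not narrow the gap between the $O(n^2)$ upper bound and the $\Omega(n\log n)$ batch lower bound of Rosenkrantz et al. (2022). It would be interesting to know whether a subquadratic query set exists with a comparably simple inference rule.
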